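\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lsh}{\lambda_{\mathrm{Sh}}}
\newcommand{\lkf}{\lambda_{\mathrm{KF}}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecop}{vec}

\title{One Monomial, Three Phases: A Short Proof of the\\ Optimizer Phase Laws in Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choice of optimizer changes when the singular modes of a deep matrix factorization are learned. \citet{sl2026} made this precise with a table of birth, decay, and saturation laws for gradient descent (GD), SignGD, instantaneous Adam, ideal Muon, cumulative Shampoo, and K-FAC. They prove it through five optimizer specific propositions, each covering three phases. We give a short, self-contained proof of the whole table. Every optimizer divides the speed of a mode under GD by a scalar, and in every listed regime this scalar is asymptotic to one of four monomials in the amplitude and the residual. The three phase laws are three substitutions into the resulting speed. No optimizer specific passage time has to be computed. The proof also explains a pattern in the table: within a regime, the decay exponent is the sum of the birth and saturation exponents.
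\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient descent learns a deep matrix factorization one singular mode after another, because the product structure slows down modes that are still small \citep{saxe2014,arora2019}. Normalized and preconditioned methods interfere with this slowdown in different ways. In their main result, \citet[Theorem~2]{sl2026} compare six such flows in a balanced, aligned model. They determine the exponent and leading coefficient for the \emph{birth} of a small mode, the \emph{decay} of a mode with zero target, and the \emph{saturation} of a mode at a positive target.

Their argument first reduces each flow to a scalar equation. It then takes the five resulting equations in turn, and computes or estimates a birth time, a decay time, and a saturation time for each. The same few exponents recur throughout these fifteen cases, which suggests a question.

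\begin{quote}
\emph{Can all the optimizers and all three phases be handled by one calculation?}
\end{quote}

They can, if the amplitude $\sigma$ of a mode and its distance $r$ from the target are kept as separate variables. Each optimizer moves the mode at speed $L\sigma^{2-2/L}r/d$, where $L$ is the depth and the divisor $d$ has at most two terms. Keeping the leading part of $d$ leaves a monomial in $\sigma$ and $r$. Birth freezes $r$, saturation freezes $\sigma$, and decay sets them equal. The laws themselves are due to Sabanayagam and Lucey. \textbf{Our contributions} concern the proof:

\textbf{(1) One reduction for six flows.}
We read each divisor from the action of the update on a rank one matrix. Balance persists because all layers solve the same initial value problem. One loss identity then shows that the target is absorbing and eliminates Shampoo's accumulator.

\textbf{(2) One substitution rule for three phases.}
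A one line lemma, applied to four monomials, replaces the fifteen cases. The only integral needed for the time classification is that of a power.

\section{Related Work}
\label{sec:related}

\paragraph{Mode dynamics in matrix factorization.}
The aligned model comes from \citet{saxe2014}. The GD equation at general depth and its consequences for incremental learning appear in \citet{arora2019} and \citet{gissin2020}. For Muon, uniform spectral growth and the scalar sign rule are studied by \citet{kang2026}, \citet{dragutinovic2026}, \citet{rhee2026}, and \citet{jacobs2026}. The closest work is \citet{sl2026}, which contains the only earlier proof of the full table that we know. We take from it the model, the definitions of the phases, and the plan of reducing to scalar equations and classifying times by a local power. The scalar equations and Shampoo's first integral are also found there. We rederive all that we use.

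\paragraph{Preconditioning as a change of clock.}
Dividing a vector field by a positive scalar changes its clock and preserves its paths. \citet{singh2026} uses this classical fact to transfer results about gradient flow to optimizers with one scalar preconditioner. Here each mode has its own scalar, and the clock is the object of interest. That natural gradient cancels the effect of depth in linear networks is shown by \citet{bernacchia2018} and \citet{kerekes2021}.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Notations.}
The depth $L\ge1$ is fixed, $q=1-1/L$, and $p=2q$. We write $x\ll y$ for $x/y\to0$ and $x\sim y$ for $x/y\to1$. Such a limit may involve the state and the other parameters jointly. Zeroth powers equal $1$.

\paragraph{Deep matrix factorization.}
The factors $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$ have product $W=W_L\cdots W_1$, and the loss is $\frac12\|W-M\|_F^2$. Its gradient in $W_\ell$ is
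\[
H_\ell=B_\ell^\top(W-M)A_\ell^\top,
\qquad A_\ell=W_{\ell-1}\cdots W_1,
\qquad B_\ell=W_L\cdots W_{\ell+1},
\]
where empty products are identities.

\paragraph{Optimizer conventions.}
A trajectory is a locally absolutely continuous curve with $\dot W_\ell=-Z_\ell$ almost everywhere. Table~\ref{tab:opt} lists the updates $Z_\ell$, in the idealized forms for which \citet{sl2026} state their theorem.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Optimizer} & \textbf{Update}\\
\midrule
GD & $Z_\ell=H_\ell$\\
SignGD \citep{bernstein2018} & $Z_\ell=\sign(H_\ell)$, entrywise\\
Instantaneous Adam \citep{kingma2015} & $Z_\ell=H_\ell/(|H_\ell|+\epsilon)$, entrywise\\
Ideal Muon \citep{jordan2024} & $Z_\ell=UV^\top$ for a compact SVD $H_\ell=U\Sigma V^\top$\\
Cumulative Shampoo \citep{gupta2018} & $Z_\ell=\bigl(\lsh I+\int_0^tH_\ell H_\ell^\top\bigr)^{-1/4}H_\ell\bigl(\lsh I+\int_0^tH_\ell^\top H_\ell\bigr)^{-1/4}$\\
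K-FAC \citep{martens2015} & $\vecop Z_\ell=(A_\ell A_\ell^\top\otimes B_\ell^\top B_\ell+\lkf I)^{-1}\vecop H_\ell$\\
\bottomrule
\end{tabular}
\caption{The six flows, with $\epsilon>0$, $\lsh>0$, and $\lkf\ge0$. A zero gradient gives a zero update, and a singular K-FAC block is pseudoinverted.}
\label{tab:opt}
\end{table}

\section{A Common Equation for All Optimizers}
\label{sec:framework}

The following hypotheses are contained in Assumptions~1--3 of \citet{sl2026} and their convention for coordinate-wise methods. Let $n=\min(n_0,n_L)$.

\begin{assumption}[Aligned modes]
\label{as:aligned}
There are fixed matrices $Q_\ell\in\R^{n_\ell\times n}$ with orthonormal columns such that
\[
M=Q_L\diag(\mu_1,\dots,\mu_n)Q_0^\top,\qquad
W_\ell(t)=Q_\ell\diag(a_{\ell1}(t),\dots,a_{\ell n}(t))Q_{\ell-1}^\top,
\]
with $\mu_i\ge0$. For SignGD and Adam, the columns of $Q_\ell$ are coordinate vectors up to sign.
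\end{assumption}

\begin{assumption}[Balanced start]
\label{as:balanced}
The layers share their hyperparameters, and $a_{\ell i}(0)=s_i^{1/L}>0$ for every $\ell$.
\end{assumption}

For aligned factors with positive amplitudes, the last condition is equivalent to $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}$ at time zero. The proof below also checks that aligned factors produce aligned updates, so Assumption~\ref{as:aligned} is consistent with all six flows. Fix a mode, drop its index, and put
\[
\sigma=a_1\cdots a_L,\qquad r=|\mu-\sigma|,\qquad g=(\sigma-\mu)\sigma^q .
\]
For Shampoo we also use
\[
d_0=\sqrt{\lsh},\qquad
\nu(\sigma)=\frac{(\sigma-s)(2\mu-\sigma-s)}{4L}=\frac{(\mu-s)^2-r^2}{4L},\qquad
d_\star=d_0+\frac{(\mu-s)^2}{4L}.
\]

\begin{theorem}[Mode equation]
\label{thm:mode}
Under Assumptions~\ref{as:aligned} and~\ref{as:balanced}, the amplitude $\sigma$ moves monotonically from $s$ toward $\mu$, and remains at $\mu$ if it arrives. Until then,
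\begin{equation}
\label{eq:mode}
\dot\sigma=\frac{L\sigma^p(\mu-\sigma)}{d},
\qquad
d=\begin{cases}
1 & \text{GD},\\
|g|=\sigma^qr & \text{SignGD and Muon},\\
|g|+\epsilon & \text{Adam},\\
\bigl(\lsh+\int_0^tg^2\bigr)^{1/2}=d_0+\nu(\sigma) & \text{Shampoo},\\
\sigma^p+\lkf & \text{K-FAC}.
\end{cases}
\end{equation}
\end{theorem}

This is the dynamics column of the theorem of \citet{sl2026}. We prove it in Appendix~\ref{app:mode}.

\section{Optimizer Phase Laws}
\label{sec:results}

\paragraph{Birth, decay, and saturation exponents.}
Let $v=|\dot\sigma|=L\sigma^pr/d$ be the speed of the mode. Each phase has a distinguished variable $x$:
\[
\text{birth: }x=\sigma\ll\mu,\qquad
\text{decay: }x=\sigma,\ \mu=0,\qquad
\text{saturation: }x=r\ll\mu .
\]
By Theorem~\ref{thm:mode}, $x$ increases during birth and decreases in the other two phases. A phase \emph{has law $(\alpha,c)$} if $v\sim cx^\alpha$. In the notation of \citet{sl2026}, the three laws are $(\alpha_{\mathrm b},c_{\mathrm b})$, $(\alpha_{\mathrm d},c_{\mathrm d})$, and $(\gamma,\beta)$. We write $T[x_0,x_1]$ for the time that $x$ takes to cross an interval with $0<x_0<x_1$.

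\begin{lemma}[Substitution rule]
\label{lem:sub}
If $v\sim K\sigma^jr^k$ in a phase, then the law of that phase is
\[
(j,\,K\mu^k)\ \text{for birth},\qquad
(j+k,\,K)\ \text{for decay},\qquad
(k,\,K\mu^j)\ \text{for saturation}.
\]
\end{lemma}
\begin{proof}
Substitute $r\sim\mu$, $r=\sigma$, and $\sigma\sim\mu$, respectively.
\end{proof}

When $k=0$ the first substitution is empty, so the birth law then holds without the restriction $\sigma\ll\mu$.

\begin{theorem}[Phase laws; \citealp{sl2026}]
\label{thm:phase}
Under Assumptions~\ref{as:aligned} and~\ref{as:balanced}, the phases have the following laws.

\begin{center}\small\upshape
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Optimizer} & \textbf{Birth} & \textbf{Decay} & \textbf{Saturation}\\
\midrule
GD & $(p,\ L\mu)$ & $(p+1,\ L)$ & $(1,\ L\mu^p)$\\
\midrule
SignGD, Muon & $(q,\ L)$ & $(q,\ L)$ & $(0,\ L\mu^q)$\\
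\midrule
Adam, $|g|\ll\epsilon$ & $(p,\ L\mu/\epsilon)$ & $(p+1,\ L/\epsilon)$ & $(1,\ L\mu^p/\epsilon)$\\
Adam, $|g|\gg\epsilon$ & $(q,\ L)$ & $(q,\ L)$ & $(0,\ L\mu^q)$\\
\midrule
Shampoo & $(p,\ L\mu/d_0)$ & $\bigl(p+1,\ 4L^2/(4Ld_0+s^2)\bigr)$ & $(1,\ L\mu^p/d_\star)$\\[-0.5ex]
 & if $\nu\ll d_0$ & if $\sigma\ll s$ & if $r\ll|\mu-s|$\\[0.5ex]
Shampoo, accumulator & $(p-1,\ 2L^2)$ & & $(1,\ 4L^2\mu^{p-2})$\\[-0.5ex]
 & if $s\ll\sigma$, $2Ld_0\ll\mu\sigma$ & & if $s\ll\mu$, $4Ld_0\ll(\mu-s)^2$\\
\midrule
K-FAC, $\lkf\ll\sigma^p$ & $(0,\ L\mu)$ & $(1,\ L)$ & $(1,\ L)$\\
K-FAC, damped & $(p,\ L\mu/\lkf)$ & $(p+1,\ L/\lkf)$ & $\bigl(1,\ L\mu^p/(\mu^p+\lkf)\bigr)$\\[-0.5ex]
 & if $\sigma^p\ll\lkf$ & if $\sigma^p\ll\lkf$ & \\
\bottomrule
\end{tabular}
\end{center}

The first K-FAC row includes $\lkf=0$. For Adam, comparing $|g|$ with $\epsilon$ means comparing $(\mu-\sigma)\sigma^q$ with $\epsilon$ in birth, $\sigma$ with $\epsilon^{1/(q+1)}$ in decay, and $r\mu^q$ with $\epsilon$ in saturation. In birth, $|g|>\epsilon$ requires $\epsilon<\kappa=\mu^{q+1}q^q/(q+1)^{q+1}$. The passage times behave as follows.
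\begin{enumerate}
\item[\textup{(a)}] If the conditions of an entry $(\alpha,c)$ hold uniformly on $[x_0,x_1]$, then
\begin{equation}
\label{eq:time}
T[x_0,x_1]\sim\frac1c\int_{x_0}^{x_1}x^{-\alpha}\,\dd x .
\end{equation}
\item[\textup{(b)}] Let $x_0\to0$, with $s=x_0$ in birth and all other parameters fixed. If the conditions of an entry hold as $x\to0$, then $T[x_0,x_1]$ stays bounded for $\alpha<1$ and obeys \eqref{eq:time} for $\alpha\ge1$. It thus diverges logarithmically for $\alpha=1$ and polynomially for $\alpha>1$.
\item[\textup{(c)}] In the limit of \textup{(b)}, all times for Adam, Shampoo, and K-FAC with $\lkf>0$ are within constant factors of the corresponding GD times.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:phase}.

\paragraph{Interpretation of Theorem~\ref{thm:phase}.}
Parts (a)--(c) give the time labels of the original table. ``Finite'' and ``asymptotic'' are the cases $\alpha<1$ and $\alpha\ge1$. An entry is ``GD-like'' or ``SignGD-like'' when it shares that method's exponent, so that the times in \eqref{eq:time} differ only in their coefficient. Saturation with exponent $1$ is exponential, $r(t)=e^{-(c+o(1))t}$, by inverting (b). With exponent $0$ it ends at a finite time $t_*$, and (a) gives the linear approach $r(t)\sim c(t_*-t)$.

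For \textbf{GD}, birth has bounded time exactly when $p<1$, that is, when $L=1$, and decay never ends. For \textbf{SignGD} and \textbf{Muon}, $q<1$ makes all three times finite. For \textbf{Shampoo}, the accumulator exponent is $p-1=q-1/L<q$, and the crossing time is asymptotic to $(x_1^{2/L}-x_0^{2/L})/(4L)$. Its saturation rate $4L^2\mu^{-2/L}$ decreases with $\mu$, reversing the order that GD has for $L\ge2$.

For \textbf{Adam}, the original table marks the second saturation regime with ``else''. This has to mean $r\mu^q\gg\epsilon$. By \eqref{eq:mode}, Adam's speed is exactly $|g|/(|g|+\epsilon)$ times that of SignGD, so the two have the same law if and only if $|g|\gg\epsilon$.

\begin{tcolorbox}[colback=yellow!5!white,boxsep=0.5mm,arc=3mm]
\emph{The speeds $\sigma^pr$, $\sigma^q$, and $r$ generate the whole table except Shampoo's accumulator birth phase. For each of them, Lemma~\ref{lem:sub} gives $\alpha_{\mathrm d}=\alpha_{\mathrm b}+\gamma$.}
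\end{tcolorbox}

\section{Conclusion}

In the aligned model, the six optimizers move each mode along the same path and differ by a scalar divisor. The leading monomial of that divisor determines birth, decay, and saturation together. The appendix of \citet{sl2026} goes on to give closed form passage times, remainder estimates, and crossover locations. We do not rederive those refinements, and the proof below shows that their main theorem does not depend on them.

\subsection*{Reproducibility statement}
The appendices contain the complete proofs. Beyond calculus and linear algebra, they use only the uniqueness part of the Picard--Lindel\"of theorem: if $F(t,y)$ is continuous and locally Lipschitz in $y$, locally uniformly in $t$, then two solutions of $\dot y=F(t,y)$ with the same initial value agree on their common interval.

\appendix

\section{The Mode Equation}
\label{app:mode}

\begin{proof}[Proof of Theorem~\ref{thm:mode}]
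\textbf{Each update is a division.}
Let $u_{\ell i}$ be column $i$ of $Q_\ell$, and put $\pi_{\ell i}=\prod_{k\ne\ell}a_{ki}$. Since $Q_\ell^\top Q_\ell=I$,
\begin{equation}
\label{eq:H}
H_\ell=\sum_i g_{\ell i}\,u_{\ell i}u_{\ell-1,i}^\top,
\qquad g_{\ell i}=(\sigma_i-\mu_i)\pi_{\ell i}.
\end{equation}
Every update acts on this sum term by term. Drop $i$ and let $h_\ell=\int_0^tg_\ell^2$. For SignGD and Adam the terms occupy distinct matrix entries. For Muon the nonzero terms form an SVD up to signs. For Shampoo, $u_\ell$ and $u_{\ell-1}$ are eigenvectors of the left and right accumulators, both with eigenvalue $\lsh+h_\ell$. For K-FAC, $\vecop(u_\ell u_{\ell-1}^\top)=u_{\ell-1}\otimes u_\ell$ is an eigenvector of $A_\ell A_\ell^\top\otimes B_\ell^\top B_\ell$ with eigenvalue $\prod_{k<\ell}a_k^2\prod_{k>\ell}a_k^2=\pi_\ell^2$. Hence $Z_\ell$ is \eqref{eq:H} with each $g_\ell$ replaced by $g_\ell/e_\ell$, and
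\begin{equation}
\label{eq:layer}
\dot a_\ell=-\frac{g_\ell}{e_\ell},
\qquad
e_\ell=1,\quad |g_\ell|,\quad |g_\ell|+\epsilon,\quad \sqrt{\lsh+h_\ell},\quad \pi_\ell^2+\lkf,
\end{equation}
in the order of \eqref{eq:mode}, with $0/0=0$.

\smallskip\noindent\textbf{The layers stay equal.}
Let $[0,t_*)$ be the maximal interval on which all $a_\ell>0$ and $\sigma\ne\mu$. There $\pi_\ell=\sigma/a_\ell$ and $g_\ell=(\sigma-\mu)\sigma/a_\ell\ne0$. Regard $\sigma(t)$ as a given continuous function. Then \eqref{eq:layer} and $\dot h_\ell=g_\ell^2$ form the same locally Lipschitz system for every pair $(a_\ell,h_\ell)$, with the same initial value. By uniqueness the pairs coincide. So $\pi_\ell=\sigma^q$, $g_\ell=g$, the divisors $e_\ell$ have a common value $d$, and
\[
\dot\sigma=\sum_\ell\pi_\ell\dot a_\ell=\frac{L\sigma^p(\mu-\sigma)}{d}.
\]
In particular $\sigma$ moves monotonically toward $\mu$. If $t_*<\infty$, then $\sigma(t_*)\in\{0,\mu\}$ lies between $s>0$ and $\mu$, so it equals $\mu$.

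\smallskip\noindent\textbf{The loss identity.}
By \eqref{eq:layer}, for almost every $t\ge0$,
\[
\frac{\dd}{\dd t}\frac{r^2}{2}=\sum_\ell g_\ell\dot a_\ell=-\sum_\ell\frac{g_\ell^2}{e_\ell}\le0 .
\]
Thus a mode that reaches $\mu$ stays there. For Shampoo, $g^2/d=2\dot d$, so the identity says that $r^2/2+2Ld$ is constant on $[0,t_*)$. This is $d=d_0+\nu(\sigma)$.
\end{proof}

\section{The Phase Laws}
\label{app:phase}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\textbf{Exponents and coefficients.}
Apply Lemma~\ref{lem:sub} to $v=L\sigma^pr/d$ for four forms of the divisor, where $\theta>0$ does not depend on $\sigma$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{@{}clllll@{}}
\toprule
 & d\sim & v\sim & \text{birth} & \text{decay} & \text{saturation}\\
\midrule
\text{(i)} & \theta & (L/\theta)\sigma^pr & (p,\ L\mu/\theta) & (p+1,\ L/\theta) & (1,\ L\mu^p/\theta)\\
\text{(ii)} & \sigma^qr & L\sigma^q & (q,\ L) & (q,\ L) & (0,\ L\mu^q)\\
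\text{(iii)} & \sigma^p & Lr & (0,\ L\mu) & (1,\ L) & (1,\ L)\\
\text{(iv)} & \mu\sigma/(2L) & (2L^2/\mu)\sigma^{p-1}r & (p-1,\ 2L^2) & & \\
\bottomrule
\end{array}
\]
By \eqref{eq:mode}, GD is (i) with $\theta=1$, and SignGD and Muon are (ii). Adam is (i) with $\theta=\epsilon$ or (ii), and K-FAC is (i) with $\theta=\lkf$ or (iii), according to which term of $d$ dominates. In saturation, K-FAC is always (i) with $\theta=\mu^p+\lkf$.

Shampoo is (i) with $\theta=d_0$ when $\nu\ll d_0$. Since $d=d_\star-r^2/(4L)$, it is (i) with $\theta=d_\star$ when $r\ll|\mu-s|$. This gives its decay entry and both saturation entries, because $d_\star=d_0+s^2/(4L)$ for $\mu=0$, and $d_\star\sim\mu^2/(4L)$ when $s\ll\mu$ and $4Ld_0\ll(\mu-s)^2$. Finally, $s\ll\sigma\ll\mu$ gives $\nu\sim\mu\sigma/(2L)$, so Shampoo is (iv) if also $2Ld_0\ll\mu\sigma$. Every entry is now accounted for.

For Adam's thresholds, $|g|=\sigma^qr$ equals $\sigma^{q+1}$ in decay and is asymptotic to $\mu^qr$ in saturation. In birth it equals $(\mu-\sigma)\sigma^q$, whose maximum on $[0,\mu]$ is attained at $q\mu/(q+1)$ and equals $\kappa$.

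\smallskip\noindent\textbf{Passage times.}
By \eqref{eq:mode}, $v$ is a positive continuous function of $\sigma$ from $s$ up to, but excluding, $\mu$. So the mode passes every such point, and
\[
T[x_0,x_1]=\int_{x_0}^{x_1}\frac{\dd x}{v}.
\]
Part (a) follows by integrating the uniform equivalence $1/v\sim x^{-\alpha}/c$.

In (b) and (c), the function $v$ depends on $x_0$ only in Shampoo's birth phase, through $s$. There $0\le\nu\le\mu\sigma/(2L)$, which makes the following estimates uniform in $s$. For (b), given $\eta\in(0,1)$, choose $\xi\in(0,x_1)$ such that $cx^\alpha/v\in[1-\eta,1+\eta]$ for $x\le\xi$. The integrals of $1/v$ and $x^{-\alpha}$ over $[\xi,x_1]$ are bounded. Hence $T[x_0,x_1]$ lies within a bounded error of the range $(1\pm\eta)c^{-1}\int_{x_0}^{x_1}x^{-\alpha}\,\dd x$. This integral stays bounded for $\alpha<1$. For $\alpha\ge1$ it diverges, and \eqref{eq:time} follows because $\eta$ is arbitrary. For (c), the divisors of Adam, Shampoo, and damped K-FAC are bounded above along the path, and below by $\epsilon$, $d_0$, and $\lkf$, respectively, while GD has $d=1$.
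\end{proof}

\end{document}
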